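# Using Stochastic Approximation to Learn State-Dependent Base-Stock Levels at a Nearly Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu (2008) proved that a stochastic approximation method converges to the optimal base-stock levels of a finite-horizon inventory problem whose demands are independent and have Lipschitz distribution functions. We remove the finite horizon, the independence and the smoothness, and we supply a rate. The demands are driven by an unknown Markov environment with $S$ observed states, and the system is never reset. We propose a method that observes only states and sales and stores $O(S\log^2T)$ numbers over $T$ periods. For every $\epsilon\in(0,1]$, its expected cost is at most $1+\epsilon$ times the optimal cost plus $O(S(hL+b)U\log^2T/\epsilon)$. Here $h$ and $b$ are the unit holding and shortage costs, $U$ bounds the inventory, and $L$ bounds the expected time to sell $U$ units. No mixing assumption is needed. A lower bound shows that, for large $T$, the resulting regret is minimax optimal in all six parameters up to one factor of $\log T$.

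## 1 INTRODUCTION

Stochastic approximation tunes the parameters of a policy by following derivatives computed along observed sample paths. In inventory control the parameters are base-stock levels, and the derivatives can often be read from sales records. The cost is not convex in the levels, so convergence to an optimal policy requires a separate argument.

Kunnumkal and Topaloglu (2008), henceforth KT, gave such an argument for a season of $\tau$ periods that is repeated indefinitely. They assume independent demands with Lipschitz distribution functions. Their main result, Propositions 5 and 9 in the manuscript of May 2007, states that the policies generated by their method become optimal with probability 1 (w.p.1). The proof is an induction that starts from the last period, and it gives no rate.

In this paper, the demand depends on the state of a Markov environment, such as the season or the condition of the market. To see the difficulties, consider a market that occasionally goes idle for about $L$ periods. An extra unit saves $b$ if it is sold. It costs $h$ if it waits one period, and about $hL$ if an idle spell begins. Idle spells of probability about $1/L$ are rarely seen, yet they matter as much as the ordinary outcomes. The value of the unit also depends on the levels in the other states, which are being learned at the same time. Since the states recur, there is no last period from which to start an induction.

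We make three contributions.

First, we give a stochastic approximation method whose regret against the optimal dynamic policy is
$$O\Big(U\sqrt{\min\{h,b\}\,(hL+b)\,S\,T}\,\log T+S(hL+b)U\log^2T\Big).\tag{1}$$
The regret is smaller still when the optimal cost is small (Proposition 6). The environment may be periodic, reducible or slowly mixing, and the demand distributions may have atoms. The method does not know $L$, and it estimates no distribution or value function.

Second, we show that the square-root term in (1) is unavoidable for every method, even with uncensored demands and unlimited memory (Proposition 13). To our knowledge, these are the first bounds for inventory control in an unknown Markov environment that match up to a logarithm.

Third, we prove convergence w.p.1, with a rate, in every irreducible environment (Proposition 10). In the model of KT we obtain their conclusions with a rate, and the cost guarantees need no smoothness. There the method also attains, up to logarithmic and lower-order terms, the optimal dependence on $\tau$ that Han, Fan, Zhang and Zhou (2026) obtained by repeatedly solving dynamic programs (Proposition 11).

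These guarantees concern a new update rule, and we claim no rate for the recursion of KT itself. We assume nonnegative demands, zero lead times and an observed environment.

Section 2 discusses earlier work. Section 3 presents the method and proves the main result. Section 4 specializes it to the multi-period newsvendor problem, Section 5 treats censored demands, and Section 6 proves the lower bound.

## 2 RELEVANT LITERATURE

State-dependent base-stock policies for a known Markov environment go back to Iglehart and Karlin (1962) and Song and Zipkin (1993). Algorithms for computing them, such as that of Chen and Song (2001), process the states in the order of their levels. Our Lemma 4 is a sample-path relative of that idea. Following a single unit through the system is the viewpoint of Muharremoglu and Tsitsiklis (2008).

Several papers continue the work of KT on gradient methods with a finite horizon. Huh and Rusmevichientong (2014) obtain an average gap of order $K^{-1/2}$ after $K$ seasons, for a fixed number of periods. Bhandari and Russo (2024) explain why policy gradient methods can reach the global optimum in this problem. Chen, Hu and Zhao (2024) allow Markov-modulated demands and obtain faster rates, polynomial in the horizon, under strong convexity and smoothness assumptions. All of these methods use repeated, independent seasons.

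The sharpest distribution-free results use other methods. Levi, Roundy and Shmoys (2007) give sample bounds for independent demands. Xie, Ma and Xin (2024) show that empirical cost minimization has a gap of order $\tau/\sqrt K$ with uncensored data. Han et al. (2026) prove regret of order $\tau\sqrt K$, up to logarithmic and burn-in terms, with censored independent demands. They and Qin, Simchi-Levi and Zhu (2026) give matching lower bounds. Gong and Simchi-Levi (2024) obtain square-root regret for cyclic demands, including a model in which inventory is never discarded. General bounds for average-cost reinforcement learning, such as those of Jaksch, Ortner and Auer (2010) and Zhang and Ji (2019), would grow here with the number of inventory levels. They also involve a diameter or bias span, which a slowly mixing environment can make arbitrarily large.

We borrow several ideas.

- The derivative estimate is the usual perturbation analysis estimate; see Glasserman and Tayur (1995).
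- Keeping the levels high enough to preserve convexity is due to Levi et al. (2007).
- Han et al. (2026) also approach the optimal levels from above and analyze marginal costs.
- A depletion time appears in the bounds of Agrawal and Jia (2022).
- Our scores are cumulative sum statistics in the sense of Page (1954), and our cells form a Whitney decomposition.
- Lemma 5 is a performance difference argument, as in Kakade and Langford (2002).

The new step is to test only logarithmically many candidate levels per state along one trajectory, and to charge the variance of all these tests to the holding cost actually paid.

## 3 INVENTORY PROBLEM WITH MARKOV-MODULATED DEMANDS

At the start of period $k$, we observe the state $s_k$ of the environment, which takes one of $S$ values, and the inventory $x_k\in[0,U]$. We raise the inventory to $y_k\in[x_k,U]$. The demand $d_k\ge0$ and the next state $s_{k+1}$ are then drawn. Given the past, their joint law depends only on $s_k$. This law is unknown and arbitrary, except that the demand has a finite mean.

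In state $i$ we pay $h_i[y_k-d_k]^++b_i[d_k-y_k]^+$, where $h_i,b_i\ge0$ are known. We let $h=\max_ih_i$ and $b=\max_ib_i>0$. A known, possibly empty, set of states is *closing*. We have $x_{k+1}=0$ if $s_k$ is closing, and $x_{k+1}=[y_k-d_k]^+$ otherwise. We write $\mathrm{OPT}_T$ for the least expected cost over $T$ periods among all nonanticipative policies that know the law.

The model also covers backlogged demands, since replacing each $y_k$ by $[y_k]^+$ preserves feasibility and does not raise the cost. Similarly, the cap $U$ loses nothing if it is at least the single-period newsvendor quantity of every state, since $y_k$ can then be replaced by $\min\{y_k,U\}$.

Let $\mathcal F_k$ be generated by $s_1,d_1,\dots,d_{k-1},s_k$ and any independent randomization. We write $\mathbb E_k$ for expectation given $\mathcal F_k$, and $\mathbb E^i,\mathbb P^i$ when $s_1=i$. We let $D_k^n=d_k+\dots+d_n$. Our only further assumption is that, for some finite $L$,
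$$\mathbb E^i\big\{\min\{n\ge1: D_1^n\ge U\text{ or }s_n\text{ is closing}\}\big\}\le L\quad\text{for all }i.\tag{2}$$
We set $M=hL+b$, so that $M\ge h+b$.

A vector of levels $r\in[0,U]^S$ defines the policy $y_k=x_k\vee r_{s_k}$. A *probe* started in period $k$ at the point $z\in[0,U)$ follows one marginal unit until it is sold or discarded, or until the policy would have bought it anyway. The probe ends at the start of period
$$e_k(z)=\min\{n>k:\ s_{n-1}\text{ is closing or }z-D_k^{n-1}<r_{s_n}\},$$
and its value is
$$\xi_k(z)=\sum_{n=k}^{e_k(z)-1}\big[h_{s_n}\mathbf 1(D_k^n\le z)-b_{s_n}\mathbf 1(D_k^n>z)\big].\tag{3}$$
Only the last term can contain a shortage cost, so $\xi_k(z)\ge-b$. We let $G^r(i,z)=\mathbb E^i\{\xi_1(z)\}$ and $W^r(i,z)=\mathbb E^i\{\xi_1(z)^2\}$. We let $H^r(i,z)$ be the expectation of the holding terms alone.

For a bounded function $\phi$ of a state and a point of $[0,U)$, define
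$$P\phi(i,z)=\mathbf 1(i\text{ is not closing})\,\mathbb E^i\{\mathbf 1(d_1\le z)\,\phi(s_2,z-d_1)\}.$$
By (2), we have $\sum_{n\ge0}P^n1\le L$. Let
$$\chi_r(i,z)=\mathbf 1(z\ge r_i),\qquad g_h(i,z)=h_i\mathbb P^i\{d_1\le z\},\qquad g(i,z)=g_h(i,z)-b_i\mathbb P^i\{d_1>z\}.$$
Conditioning on the first period gives
$$G^r=g+P(\chi_rG^r),\qquad H^r=g_h+P(\chi_rH^r).\tag{4}$$
Throughout, "increasing" and "decreasing" are meant weakly.

**Lemma 1** *The function $H^r$ is nonnegative, increasing in $z$ and decreasing in $r$. We have $H^r-b\le G^r\le H^r\le hL$. The function $W^r$ is bounded, and $W^r\le3MH^r$ wherever $G^r\ge0$.*

**Proof** We have $H^r=\sum_{n\ge0}(P\chi_r)^ng_h\le hL$. The operator $P\chi_r$ preserves the nonnegative functions that increase in $z$, and on nonnegative functions it decreases with $r$. This proves the claims about $H^r$.

Write $\xi_1(z)=A-B$, where $B\in[0,b]$ and $A=\sum_na_n$ is the sum of the holding terms. The bounds on $G^r$ follow. Each $a_n\in[0,h]$ is $\mathcal F_{n+1}$-measurable, and $\mathbb E_{n+1}\{\sum_{m>n}a_m\}\le hL$. Expanding the square gives $\mathbb E^i\{A^2\}\le(h+2hL)H^r$. Also $\mathbb E^i\{B^2\}\le b(H^r-G^r)$. The result follows from $\xi_1(z)^2\le A^2+B^2$ and $L\ge1$. $\square$

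We now describe where the probes are started. Fix $T\ge4$ and let $N=\lceil\log_2T\rceil$. A *cell* is a dyadic interval $C=[a,a+\delta)\subset[0,U)$, where $\delta=|C|=U2^{-j}$ for some $j\in\{0,\dots,N\}$ and $a$ is a multiple of $\delta$. Its right endpoint is $z_C=a+\delta$.

A cell is *admissible* for state $i$ if $a+3\delta\le r_i$. It is *active* if it is admissible and its dyadic parent is not. Each active cell of each state keeps one score $Z^\alpha$ for each step size in
$$\mathcal A=\{2^{-j}/(h+b):j=1,\dots,N\}.$$
A cell is unmarked and has zero scores when it becomes active.

**Algorithm 1**

**Step 1.** Set $r_i=U$ for all $i$, and set $k=1$.

**Step 2.** Observe $s_k$ and $x_k$. For each probe that ends now, with value $\xi$, update the scores of its cell by
$$Z^\alpha\leftarrow[Z^\alpha+\alpha\xi-\alpha^2\xi^2]^+\quad\text{for all }\alpha\in\mathcal A.$$
Mark the cell if one of its scores is at least $3N$.

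**Step 3.** If $x_k\le r_{s_k}$, call $k$ an *update period*. In this case, for every state $i$ with a marked active cell, lower $r_i$ to the smallest right endpoint of such a cell.

**Step 4.** Order up to $y_k=x_k\vee r_{s_k}$. Start a probe at $z_C$ for each unmarked active cell $C$ of state $s_k$. Move to period $k+1$ and return to Step 2.

We let $r^k$ be the levels used in Step 4 of period $k$. From now on $e_k$ and $\xi_k$ are computed with $r^k$, and a superscript $k$ abbreviates $r^k$. In the analysis, the algorithm keeps running after period $T$ with the same $N$.

### 3.1 PRELIMINARIES

We call $r$ *safe* if $G^r$ is increasing in $z$ and $\chi_rG^r\ge0$. The initial levels are safe, because then $\chi_r=0$ and $G^r=g$. We call $r'$ an *improvement* of a safe $r$ if $0\le r'\le r$ and $G^r(i,r_i')\ge0$ whenever $r_i'<r_i$. The next lemma takes the place of backward induction.

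**Lemma 2** *If $r'$ is an improvement of a safe $r$, then $r'$ is safe, $G^{r'}\ge G^r$ and $\chi_{r'}G^{r'}\ge\chi_rG^r$.*

**Proof** Since $G^r$ is increasing in $z$, we have $\chi_{r'}G^r\ge\chi_rG^r\ge0$. Let $\phi_0=G^r$ and $\phi_{n+1}=g+P(\chi_{r'}\phi_n)$.

Suppose that $\phi_n\ge G^r$ and that $\phi_n$ is increasing in $z$. Then $\chi_{r'}\phi_n$ is nonnegative, increasing in $z$, and at least $\chi_rG^r$. By (4), $\phi_{n+1}$ has the same two properties as $\phi_n$. Finally, $\phi_n-G^{r'}=(P\chi_{r'})^n(G^r-G^{r'})$ tends to zero, so $G^{r'}$ has both properties too. All three claims follow. $\square$

The following lemma collects the geometry of the cells. Every level produced by the algorithm is a multiple of $\Delta=U2^{-N}$.

**Lemma 3** *For each state $i$, the following hold.*

*(a) The active cells partition $[0,[r_i-2\Delta]^+)$, and there are at most $3N$ of them.*

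*(b) The intervals $[z_C,z_C+|C|)$, with $C$ active, lie in $[0,r_i)$ and cover no point more than three times.*

*(c) Each cell is active during one interval of periods. A marked cell stops being active at the next execution of an update in Step 3.*

**Proof** The halves of an admissible cell are admissible, and $[0,U)$ is never admissible. Hence the active cells are the maximal admissible cells. Their union is the union of the admissible cells of length $\Delta$, which is $[0,[r_i-2\Delta]^+)$.

If $[a,a+\delta)$ is active, then $r_i-6\delta<a\le r_i-3\delta$. So at most three cells of each length are active, which proves (a). The same inequalities give $[a+\delta,a+2\delta)\subset(r_i-5\delta,r_i-\delta)$. A point lies in the latter interval for at most three dyadic values of $\delta$, which proves (b).

Since the levels only decrease, a cell never regains admissibility. After an update, $r_i\le z_C$ for every marked cell $C$. This proves (c). $\square$

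The next lemma shows that one trajectory supplies probes that do not overlap.

**Lemma 4** *Let $z<r^k_{s_k}$. Then $e_k(z)$ is no later than the next visit to $s_k$, and no later than the first update period after $k$. From any stopping time, the conditional expected wait until an update period is at most $L$.*

**Proof** If $n>k$ and $s_n=s_k$, then $z-D_k^{n-1}\le z<r^k_{s_n}$, so $e_k(z)\le n$.

Now let $n$ be the first update period after $k$. If one of $s_k,\dots,s_{n-1}$ is closing, then $e_k(z)\le n$. Otherwise,
$$z-D_k^{n-1}<y_k-D_k^{n-1}\le x_n\le r^k_{s_n},$$
and again $e_k(z)\le n$.

No order is placed outside update periods, and any period that starts with zero inventory is an update period. The last claim therefore follows from (2) and the strong Markov property. $\square$

Thus the levels never change while a probe is running, and each cell has at most one running probe. By Lemma 3, the algorithm stores $O(SN^2)$ numbers.

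We measure the distance of safe levels from optimality by the *residual*
$$R^r(i)=\int_0^{r_i}[G^r(i,z)]^+\,dz.$$
Let $w^r(i,x)=\int_0^x(\chi_rG^r)(i,z)\,dz$. For safe $r$, this function is increasing in $x$ and takes values in $[0,hLU]$. Let $\ell_i(y)$ be the expected one-period cost in state $i$ with stock $y$. With $x_2$ the inventory that results from $y_1=y$, define
$$Q^r(i,x,y)=\ell_i(y)+\mathbb E^i\{w^r(s_2,x_2)\}-w^r(i,x).$$

**Lemma 5** *Let $r$ be safe, $x\in[0,U]$ and $0\le\tilde x\le\tilde y\le U$. Then*
$$Q^r(i,x,x\vee r_i)-Q^r(i,\tilde x,\tilde y)\le R^r(i).\tag{5}$$
*If $\tilde y=\tilde x\vee r_i'$ for an improvement $r'$ of $r$, then the left side of (5) is nonnegative.*

**Proof** We have $\ell_i(y)=\ell_i(0)+\int_0^yg(i,z)\,dz$. By Fubini's theorem, $\mathbb E^i\{w^r(s_2,x_2)\}=\int_0^yP(\chi_rG^r)(i,z)\,dz$. Using (4), we obtain
$$Q^r(i,x,y)=\ell_i(0)+\int_0^{\min\{y,r_i\}}G^r(i,z)\,dz+w^r(i,y)-w^r(i,x).\tag{6}$$
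Since $w^r(i,\cdot)$ vanishes on $[0,r_i]$, the left side of (5) equals
$$\int_{\min\{\tilde y,r_i\}}^{r_i}G^r(i,z)\,dz-\big[w^r(i,\tilde y)-w^r(i,\tilde x)\big].$$
The bracket is nonnegative, which gives (5). If $\tilde y=\tilde x\vee r'_i$, then the bracket is zero and the integrand is nonnegative. $\square$

### 3.2 CONVERGENCE PROOF

The main result is the following bound on $\mathrm{ALG}_T$, the expected cost of Algorithm 1 over $T$ periods.

**Proposition 6** *Assume (2). For every $T\ge4$, every initial state and inventory, and every $\epsilon\in(0,1]$,*
$$\mathrm{ALG}_T\le(1+\epsilon)\,\mathrm{OPT}_T+\frac{300\,SMUN^2}{\epsilon}.\tag{7}$$
*Furthermore,*
$$\mathrm{ALG}_T-\mathrm{OPT}_T\le35\,NU\sqrt{\min\{h,b\}\,MST}+320\,SMUN^2.\tag{8}$$

**Proof** We analyze a *guarded* algorithm that runs on the same states and demands. It differs only in Step 2: a probe started in period $k$ may mark its cell $C$ only if $G^k(s_k,z_C)>0$.

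Lemmas 3 and 4 also hold for the guarded algorithm. By Lemma 4, the levels do not change between the start of a probe and the update that uses its mark. Hence every update of the guarded algorithm is an improvement. By Lemma 2, its levels are always safe, and $G^k$ and $\chi_{r^k}G^k$ increase with $k$.

Let $J$ be its expected cost over $T$ periods, and let $J_h\le J$ be its expected holding cost. Let $\mathcal R=\mathbb E\{\sum_{k=1}^TR^k(s_k)\}$. Lemmas 7–9 below prove the following statements.

(A.1) The two algorithms agree in periods $1,\dots,T$ with probability at least $1-1/T$.

(A.2) We have $J\le\mathrm{OPT}_T+\mathcal R+(S+1)hLU$.

(A.3) For every $\eta\in(0,1/(h+b)]$, we have
$$\mathcal R\le9\eta M(J_h+hLU)+\frac{8SUN^2}{\eta}+(SN+2)hLU.$$

Take $\eta=\epsilon/(18M)$. Since $N\ge2$, we have $SN+S+7/2\le2SN^2$. Therefore (A.2) and (A.3) give
$$(1-\epsilon/2)J\le\mathrm{OPT}_T+146\,SMUN^2/\epsilon.$$
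On any sample path, the costs of two policies differ by at most $(h+b)UT$. So (A.1) gives $\mathrm{ALG}_T\le J+MU$. Now (7) follows from $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$.

Let $A=300SMUN^2$. Taking $\epsilon=\min\{1,\sqrt{A/\mathrm{OPT}_T}\}$ in (7) bounds the regret by $2\sqrt{A\,\mathrm{OPT}_T}+A$. Replacing each $d_k$ by $\min\{d_k,U\}$ changes neither the regret nor (2). After this replacement, always ordering up to $U$ costs at most $hUT$, and never ordering costs at most $bUT+hLU$ in expectation. Substituting $\mathrm{OPT}_T\le\min\{h,b\}UT+MU$ gives (8). $\square$

In the next three proofs, all random variables refer to the guarded algorithm.

**Lemma 7** *Statement (A.1) holds.*

**Proof** The algorithms can separate only if a probe with nonpositive conditional mean ends and leaves a score of at least $3N$. Since $G^k$ increases with $k$, all earlier probes of that cell also had nonpositive conditional means. A positive score equals the sum of its increments since it was last zero. Hence some run of consecutive probes of one cell, all with nonpositive conditional means, has increments summing to at least $3N$.

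Fix the starting period $k_0\le T$ of such a run, a cell $C$ probed in that period, and $\alpha\in\mathcal A$. Let $k_0<k_1<\cdots$ be the periods in which this cell of this state is probed. These are stopping times, and $\xi_{k_j}(z_C)$ is $\mathcal F_{k_{j+1}}$-measurable by Lemma 4.

We have $\alpha\xi_{k_j}(z_C)\ge-1/2$, and $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Therefore, on $\{k_j\le T\}$,
$$\mathbb E_{k_j}\big\{\exp\big(\alpha\xi_{k_j}(z_C)-\alpha^2\xi_{k_j}(z_C)^2\big)\big\}\le1+\alpha G^{k_j}(s_{k_0},z_C).$$
Multiply these exponentials, stopping before the first $j$ for which $k_j>T$ or the conditional mean is positive. The products form a nonnegative supermartingale that starts at 1. By the maximal inequality, it reaches $e^{3N}$ with probability at most $e^{-3N}$, given $\mathcal F_{k_0}$.

There are $T$ choices of $k_0$, at most $3N$ choices of $C$ given $\mathcal F_{k_0}$, and $N$ choices of $\alpha$. Since $T\le2^N$ and $N\ge2$, we have $3N^2Te^{-3N}\le1/T$. $\square$

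**Lemma 8** *Statement (A.2) holds.*

**Proof** Run any other policy on the same states and demands. Let $\tilde x_k,\tilde y_k$ be its inventories and $\tilde J$ its expected cost. Let $\Phi_k^j=w^j(s_k,x_k)-w^j(s_k,\tilde x_k)$. Apply (5) with $r=r^k$, which is $\mathcal F_k$-measurable, and sum over $k$. Since $\Phi_1^1=0$, we obtain
$$J-\tilde J\le\mathcal R+\mathbb E\Big\{\sum_{k=1}^T(\Phi_k^k-\Phi_{k+1}^k)\Big\}=\mathcal R+\mathbb E\Big\{-\Phi_{T+1}^T+\sum_{k=2}^T(\Phi_k^k-\Phi_k^{k-1})\Big\}.$$
We have $-\Phi^T_{T+1}\le hLU$. By Lemma 2, $w^k-w^{k-1}$ is nonnegative and increasing in $x$. Hence
$$\Phi_k^k-\Phi_k^{k-1}\le\sum_i\big[w^k(i,U)-w^{k-1}(i,U)\big].$$
The sum of the right side over $k$ telescopes to at most $ShLU$. $\square$

For a state $i$ and a cell $C$, let $\mathcal K(i,C)$ be the set of periods $k\le T$ in which $s_k=i$, the cell is active in Step 4, and $G^k(i,z_C)>0$.

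**Lemma 9** *For every $i$, every $C$ and every $\eta\in(0,1/(h+b)]$,*
$$\mathbb E\Big\{\sum_{k\in\mathcal K(i,C)}G^k(i,z_C)\Big\}\le\eta\,\mathbb E\Big\{\sum_{k\in\mathcal K(i,C)}W^k(i,z_C)\Big\}+\frac{8N}{\eta}+hL.\tag{9}$$
*Moreover, (A.3) holds.*

**Proof** Write $\xi_k=\xi_k(z_C)$, which (3) defines whether or not the probe is actually started. Split $\mathcal K=\mathcal K(i,C)$ into the periods $\mathcal K'$ in which $C$ is unmarked and the periods $\mathcal K''$ in which it is marked. Membership of $k$ in either set is $\mathcal F_k$-measurable. In expectations of sums over these sets, we may therefore interchange $G^k(i,z_C)$ with $\xi_k$, and $W^k(i,z_C)$ with $\xi_k^2$.

By Lemma 4, the intervals $[k,e_k(z_C))$ with $k\in\mathcal K$ are disjoint. Each $\xi_k$ is at most $h$ times the length of its interval.

First suppose that $\eta<2^{-N}/(h+b)$. All the intervals end by the first update period after $T$. So the left side of (9) is at most $hT+hL\le1/\eta+hL$, as required.

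Otherwise, choose $\alpha\in\mathcal A\cap[\eta/2,\eta]$. Since $G^k$ increases with $k$, the periods in $\mathcal K'$ start consecutive probes of $C$. All but the last of these probes end without marking the cell, although the guard permits them to mark it. Their increments thus sum to less than $3N$. The last increment is at most $1/4$. Hence $\sum_{k\in\mathcal K'}(\alpha\xi_k-\alpha^2\xi_k^2)\le4N$, and
$$\mathbb E\Big\{\sum_{k\in\mathcal K'}\xi_k\Big\}\le\eta\,\mathbb E\Big\{\sum_{k\in\mathcal K'}\xi_k^2\Big\}+\frac{8N}{\eta}.$$
The intervals with $k\in\mathcal K''$ lie between the marking of $C$ and the ensuing update. By Lemma 4, $\mathbb E\{\sum_{k\in\mathcal K''}\xi_k\}\le hL$. This proves (9).

We turn to (A.3). The function $G^k$ is increasing in $z$ and at most $hL$, and $T\Delta\le U$. So Lemma 3(a) gives
$$\sum_{k=1}^TR^k(s_k)\le\sum_{i,C}|C|\sum_{k\in\mathcal K(i,C)}G^k(i,z_C)+2hLU.\tag{10}$$
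Since $H^k$ is increasing in $z$, Lemmas 1 and 3(b) give
$$\sum_{i,C}|C|\sum_{k\in\mathcal K(i,C)}W^k(i,z_C)\le9M\sum_{k=1}^T\int_0^{r^k_{s_k}}H^k(s_k,z)\,dz.\tag{11}$$

It remains to compare the last sum with the holding cost. Let $u^k(i,x)=\int_0^x(\chi_{r^k}H^k)(i,z)\,dz$. The calculation that led to (6), applied to the holding costs alone, yields
$$\int_0^{r^k_{s_k}}H^k(s_k,z)\,dz=\mathbb E_k\big\{h_{s_k}[y_k-d_k]^++u^k(s_{k+1},x_{k+1})\big\}-u^k(s_k,x_k).$$
By Lemma 1, $0\le u^k\le u^{k+1}\le hLU$. Summing over $k$ shows that the right side of (11) has expectation at most $9M(J_h+hLU)$.

The cells that can be active have total length at most $NU$ for each state. Multiply (9) by $|C|$, sum over these cells and over the states, and use (10) and (11). This gives (A.3). $\square$

For later use, take $\eta=\min\{1/M,\,N\sqrt{S/(hMT)}\}$ in (A.3) and use $J_h\le hUT$. This gives
$$\mathcal R\le17NU\sqrt{hMST}+12SMUN^2.\tag{12}$$

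We finish the section with the quality of the final levels. For a fixed initial condition, let $J_n(r)$ be the expected cost of using the levels $r$ for $n$ periods. The long-run optimality gap of $r$ is
$$\Gamma(r)=\limsup_{n\to\infty}\,[J_n(r)-\mathrm{OPT}_n]/n.$$

**Proposition 10** *Assume (2) and that the environment is irreducible. There is a constant $C_0$, independent of $T$ and of the initial condition, such that Algorithm 1 satisfies*
$$\mathbb E\{\Gamma(r^T)\}\le17NU\sqrt{hMS/T}+C_0N^2/T.$$
*If the algorithm is run successively with $T=2^j$, $j=2,3,\dots$, and $\hat r^j$ denotes the final levels of run $j$, then $\Gamma(\hat r^j)=o(j^32^{-j/2})$ w.p.1.*

**Proof** Let $\nu$ be the stationary distribution of the environment. Sum each inequality of Lemma 5 over $n$ periods with $r$ fixed. The terms in $w^r$ telescope and stay bounded. Hence, for every safe $r$ and every improvement $r'$ of $r$,
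$$\Gamma(r')\le\Gamma(r)\le\sum_i\nu_iR^r(i).$$
For the guarded algorithm, it follows that $T\,\Gamma(r^T)\le\sum_{k=1}^T\sum_i\nu_iR^k(i)$.

For fixed $i$ and $z$, the sequence $\mathbf 1(z<r_i^k)[G^k(i,z)]^+$ increases within $[0,hL]$ until it drops permanently to zero. So the sequence $R^k(i)$ is bounded by $hLU$ and has total variation at most $2hLU$.

By irreducibility, there is a function $\psi_i$ that solves the Poisson equation $\mathbf 1(s=i)-\nu_i=\psi_i(s)-\mathbb E^s\{\psi_i(s_2)\}$. Summation by parts gives
$$\Big|\mathbb E\sum_{k=1}^TR^k(i)\big[\mathbf 1(s_k=i)-\nu_i\big]\Big|=\Big|\mathbb E\sum_{k=1}^TR^k(i)\big[\psi_i(s_k)-\psi_i(s_{k+1})\big]\Big|\le4hLU\|\psi_i\|_\infty.$$
Thus $T\,\mathbb E\{\Gamma(r^T)\}\le\mathcal R+4hLU\sum_i\|\psi_i\|_\infty$ for the guarded algorithm. The first claim follows from (12), (A.1) and $0\le\Gamma\le(h+b)U$.

By the first claim, $\sum_j2^{j/2}j^{-3}\Gamma(\hat r^j)$ has finite expectation. It is therefore finite w.p.1, which proves the second claim. $\square$

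## 4 MULTI-PERIOD NEWSVENDOR PROBLEM

The problem of KT has independent demands $d_1,\dots,d_\tau$, a purchasing cost $c\ge0$, a holding cost $h_0\ge0$ and a shortage cost $b_0>c$. We represent it by an environment that cycles through the states $1,\dots,\tau$, with state $\tau$ closing. Then $S=\tau$, and we may take $L=\tau$. We start from $s_1=1$ and $x_1=0$, and $K$ seasons correspond to $T=\tau K$.

The purchasing cost can be absorbed into the other costs.

- With backlogged demands, the quantity bought from period $t$ onward is $D_t^\tau-x_t+y_\tau-d_\tau$. We take $(h_t,b_t)=(h_0,b_0)$ for $t<\tau$ and $(h_\tau,b_\tau)=(h_0+c,b_0-c)$.
- With lost sales, this quantity is $D_t^\tau-x_t+[y_\tau-d_\tau]^+-\sum_{s\ge t}[d_s-y_s]^+$. We take the same $h_t$, and $b_t=b_0-c$ for all $t$.

In both cases, cost differences between policies are unchanged.

Let $v_t(x)$ be the optimal cost from period $t$ to the end of the season, and let $V_t^r(x)$ be the cost under the levels $r$. As in KT, let $r_t^*\ge0$ be finite optimal levels. They minimize $f_t(y)=\ell_t(y)+\mathbb E\{v_{t+1}([y-d_t]^+)\}$, which equals the function $f_t$ of KT up to a constant. Define
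$$\Gamma_U(r)=\max_{t}\max_{0\le x\le U}\,[V_t^r(x)-v_t(x)].$$

**Proposition 11** *Let the demands be independent and nonnegative, with finite means.*

*(a) Run Algorithm 1 successively with $K=2^j$ seasons and $U=j$, for $j=2,3,\dots$, and let $\hat r^j$ be the final levels of run $j$. Then, w.p.1, for all $t$ and $x$, both $V_t^{\hat r^j}(x)-v_t(x)$ and $f_t(\hat r_t^j)-f_t(r_t^*)$ are $o(j^42^{-j/2})$.*

*(b) If $h_0>0$ and $U\ge\max_tr_t^*$, then*
$$\mathbb E\{\Gamma_U(r^T)\}\le C_1U\Big(\frac{\tau N}{\sqrt K}+\frac{\tau^2N^2}{K}\Big),$$
*where $C_1$ depends only on $c$, $h_0$ and $b_0$. The regret over the $K$ seasons is at most $K$ times this bound.*

**Proof** Suppose that $U\ge\max_tr_t^*$, so that the optimal policy respects the cap. Sum the inequalities of Lemma 5 from period $t$ to period $\tau$. There is no boundary term, because state $\tau$ is closing. We obtain $\Gamma_U(r')\le\Gamma_U(r)\le\sum_tR^r(t)$ for every safe $r$ and every improvement $r'$ of $r$.

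Every season begins with an update period, at which all earlier probes have ended. Updates between then and period $t$ affect only states before $t$. Also, $R^r(t)$ depends only on $r_t,\dots,r_\tau$. So the residuals met during a season are those of the levels used in its first period. It follows that the guarded algorithm satisfies $K\,\mathbb E\{\Gamma_U(r^T)\}\le\mathcal R$. Since $\Gamma_U\le(h+b)U\tau$, statement (A.1) gives, for Algorithm 1,
$$K\,\mathbb E\{\Gamma_U(r^T)\}\le\mathcal R+(h+b)U.\tag{13}$$

For (a), inequalities (12) and (13) give $\mathbb E\{\Gamma_j(\hat r^j)\}=O(j^22^{-j/2})$. As in Proposition 10, it follows that $\Gamma_j(\hat r^j)=o(j^42^{-j/2})$ w.p.1. Every fixed $x\ge0$ eventually lies in $[0,j]$, and a negative $x$ has the same gap as $x=0$. Finally, $f_t(r_t)-f_t(r_t^*)\le V_t^r(0)-v_t(0)$.

For (b), by (13), (A.1) and (A.2), it suffices to prove that $\mathcal R=O(U\tau N\sqrt K+U\tau^2N^2)$. In the rest of the proof, implied constants depend only on the cost parameters. Let
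$$p=\frac{h_0}{2(h+b)},\qquad q_t=\min\big\{U,\ \inf\{z\ge0:\mathbb P\{d_t>z\}\le p\}\big\}.$$
We bound (10) by applying (9) with different values of $\eta$ to two groups of cells of state $t$.

*Case 1: $z_C\ge q_t$.* Safety and (4) give $G^k(t,z_C)\ge g(t,z_C)\ge h_0/2$. By Lemma 1, at this point $H^k\le G^k+b\le2G^k/p$ and $W^k\le6MG^k/p$. Taking $\eta=p/(12M)$ shows that the left side of (9) is $O(\tau N)$. Over all states, these cells contribute $O(U\tau^2N^2)$ to the expectation of (10).

*Case 2: $z_C<q_t$.* By (3) and Minkowski's inequality, $W^k(t,z_C)\le\sigma_t^2$, where
$$\sigma_t=b+h\sum_{u=t}^\tau\mathbb P\{D_t^u<U\}^{1/2}.$$
These cells have total length at most $Nq_t$, and those active at one time have total length at most $q_t$. With $\eta=\min\{1/(h+b),\,N/(\sigma_t\sqrt K)\}$, their contribution is at most
$$\eta\sigma_t^2q_tK+Nq_t(8N/\eta+h\tau)\le9N\sqrt K\,q_t\sigma_t+O(U\tau N^2).$$

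It remains to show that $\sum_tq_t\sigma_t=O(U\tau)$. Since $\mathbb P\{d_t\ge q_t\}\ge p$ and $q_t\le U$, we have
$$\mathbb E\{e^{-d_t/U}\}\le1-p(1-e^{-q_t/U})\le e^{-pq_t/(2U)}.$$
Independence and Markov's inequality give $\mathbb P\{D_t^u<U\}\le\exp(1-p\sum_{s=t}^uq_s/(2U))$. For fixed $u$, comparison with an integral yields
$$\sum_{t\le u}q_t\,\mathbb P\{D_t^u<U\}^{1/2}\le\sqrt e\int_0^\infty e^{-pv/(4U)}\,dv\le\frac{7U}{p}.$$
Summing over $u$ gives $\sum_tq_t\sigma_t\le U\tau(b+7h/p)$. $\square$

Under the smoothness assumption of KT, their Lemma 1 shows that the derivative $\dot f_t$ is Lipschitz, say with constant $\Lambda$. Then $\dot f_t(y)^2\le2\Lambda[f_t(y)-f_t(r^*_t)]$. So part (a) also yields their conclusion $\dot f_t(\hat r_t^j)\to0$ w.p.1, now with a rate.

## 5 CENSORED DEMANDS

With lost sales, we may see only the sales $\min\{y_k,d_k\}$. This does not affect any of the preceding results.

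**Proposition 12** *Algorithm 1 can be carried out from the states and the sales generated by its own orders.*

**Proof** Demands enter the algorithm only through the inventory, which the sales determine, and through the probes. Consider a probe that started in period $k$ at $z$ and is running in period $n$. Its position $X=z-D_k^{n-1}$ satisfies
$$0\le X<y_k-D_k^{n-1}\le y_n.$$
Hence $d_n\le X$ if and only if $\min\{y_n,d_n\}\le X$. In that case, the sales equal $d_n$, and we know the next position. In the other case, the term in (3) is $-b_{s_n}$ and the probe ends. Induction on $n$ completes the proof. $\square$

## 6 LOWER BOUND ON THE REGRET

We now make the example in the introduction precise. Let $m=\min\{h,b\}$.

**Proposition 13** *Let $h,b,U>0$, $L\ge4$, $S\ge3$ and $T\ge10^6SM/m$. For every method, even one that observes all past demands, there is an instance with $S$ states that satisfies (2), has $h_i=h$ and $b_i=b$ for all $i$, and on which the expected regret is at least*
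$$\frac{1}{600}\,U\sqrt{mMST}.$$

**Proof** There are $n=S-2$ ordinary states, a busy state and an idle state. No state is closing, and we start in the busy state with no inventory.

In the busy state, the demand is $U$ and the next state is a uniformly chosen ordinary state. In the idle state, the demand is zero; the next state is busy with probability $1/(L-1)$ and idle otherwise. An ordinary state has the following three outcomes.

| Outcome $o$ | Demand | Next state | $\pi_o$ | $X_o$ |
|---|---|---|---|---|
| 1 | $0$ | idle | $\zeta/(hL)$ | $hL$ |
| 2 | $0$ | busy | $\zeta/h$ | $h$ |
| 3 | $U$ | busy | $2\zeta/b$ | $-b$ |

Here $\zeta\in[m/4,m]$ makes the $\pi_o$ sum to one. We have $\sum_o\pi_oX_o=0$ and $\zeta M\le\sum_o\pi_oX_o^2\le2\zeta M$.

Let $\theta=\frac18\sqrt{nM/(\zeta T)}\le1/2$. For $\omega\in\{-1,1\}^n$, outcome $o$ has probability $\pi_o(1+\omega_i\theta X_o/M)$ in ordinary state $i$. The mean of $X_o$ in that state is then $\omega_i\gamma$, where $\gamma=\theta\sum_o\pi_oX_o^2/M\ge\theta\zeta$.

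Outcome 1 has probability at most $3/(2L)$. Hence the mean time between visits to the busy state is at most $7/2$, and (2) holds. Let $B$ be the number of busy periods among $1,\dots,T-1$. Then $B\le T/2$, and Wald's identity gives $\mathbb E\{B\}\ge2(T-1)/7\ge T/4$.

Let $w(s,x)=h(L-1)x$ if $s$ is idle, and $w(s,x)=0$ otherwise. Add the expected change of $w$ to the expected cost of each period. This raises the total expected cost of any policy by an amount in $[0,hLU]$. In the busy and idle states, the adjusted cost is nonnegative, and it is zero if we order up to $U$ and order nothing, respectively. Ordinary state $i$ is always entered with no inventory, and its adjusted cost is $\ell_i(0)+\omega_i\gamma y$. This is minimized by $y_i^*=0$ if $\omega_i=1$, and by $y_i^*=U$ otherwise.

Let $y_{k,i}$ be the stock that the method would choose in period $k$ if a busy period $k-1$ were followed by state $i$. Since that state is chosen uniformly, the regret is at least
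$$\frac\gamma n\sum_{i=1}^n\mathbb E\Big\{\sum_{k=2}^T\mathbf 1(s_{k-1}\text{ is busy})\,|y_{k,i}-y_i^*|\Big\}-hLU.\tag{14}$$

Fix $i$ and all signs other than $\omega_i$. Let $\mathbb P_+$ and $\mathbb P_-$ be the two resulting laws of the history. Bounding relative entropy by the chi-square divergence, one visit to $i$ contributes at most
$$\sum_o\pi_o\frac{(2\theta X_o/M)^2}{1-\theta X_o/M}\le\frac{16\theta^2\zeta}{M}$$
to their relative entropy. The expected number of visits to $i$ is at most $T/(2n)$. By the chain rule and Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $2\theta\sqrt{\zeta T/(nM)}=1/4$.

Let $Y_+$ and $Y_-$ be the inner sum in (14) with $y_i^*=0$ and $y_i^*=U$, respectively. Then $Y_++Y_-=UB$ and $0\le Y_-\le UT/2$. Therefore,
$$\mathbb E_+\{Y_+\}+\mathbb E_-\{Y_-\}\ge U\,\mathbb E_+\{B\}-UT/8\ge UT/8.$$
Averaging (14) over $\omega$, we find an instance with regret at least
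$$\frac{\gamma UT}{16}-hLU\ge\frac{U\sqrt{n\zeta MT}}{128}-MU\ge\frac{U\sqrt{mMST}}{444}-MU,$$
where we used $n\ge S/3$ and $\zeta\ge m/4$. The assumption on $T$ gives $M\le\sqrt{mMST}/3000$, and the result follows. $\square$

## 7 CONCLUSIONS

Stochastic approximation finds optimal base-stock levels without a finite horizon, independent demands or smooth distributions. For $S\ge3$ and $L\ge4$, once $T$ exceeds a constant multiple of $SMN^2/\min\{h,b\}$, Propositions 6 and 13 determine the minimax regret as
$$U\sqrt{\min\{h,b\}\,(hL+b)\,S\,T}$$
up to a factor of order $\log T$. Censoring and the restriction to $O(S\log^2T)$ stored numbers cost at most that factor. The mixing time of the environment does not enter.

We do not know whether the remaining logarithm can be removed, or whether the recursion of KT attains a comparable rate. Our proof also relies on an observed environment and on a one-dimensional inventory state. Hidden environments and lost sales with positive lead times would need different arguments.
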